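# Optimal Stability of Non-Parametric Bayesian Statistical Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution operator of non-parametric Bayesian calibration was recently shown to be non-expansive in total variation and weakly continuous. We ask whether any calibration procedure is more stable, and how stable the best one is. We show that only Bayesian procedures have both properties. When the contours of the computer model depend in a Lipschitz way on its output, we construct a prior whose solution operator has modulus of continuity $t\log(1/t)$ in the Wasserstein metric $W_1$, and $t^{1/r}$ in $W_r$ for $r>1$. We then give a linear model with four parameters and two outputs on which no procedure improves the second rate, and none improves the first by more than a factor $\log\log(1/t)$. Thus a well-conditioned calibration problem may have no Lipschitz solution operator.

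**Key words.** Bayesian calibration, disintegration of measures, Lipschitz selection, stochastic inverse problems, Wasserstein distance

**MSC codes.** 60A10, 62G05, 49Q22, 54C65

## 1. Introduction

Calibration uses field observations to infer the parameters of a computer model. When the parameters vary from trial to trial, the target is a distribution whose pushforward by the model equals the observed distribution. This is the Statistical Calibration Problem (SCP). The model is usually many-to-one, so the problem has many solutions. The non-parametric Bayesian approach [4, 16] selects one by disintegrating a prior along the contours of the model.

Prasadan, Estep, and Bingham [15] study how this solution depends on the trial-generating distribution (TGD) of the parameters. They prove that the solution operator is non-expansive in total variation (TV). They also prove weak continuity, subject to restrictions that depend on the prior, and they ask whether those restrictions can be relaxed. Their results treat one procedure and one prior at a time. We treat both as choices and ask:

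*Is any calibration procedure more stable than the Bayesian one, and how stable is the best procedure?*

The Wasserstein metrics are the natural way to quantify weak continuity, since they measure how far parameter values move. Suppose that a change of size $t$ in the output moves a contour by at most $Lt$. If the data distribution moves by $t$, then every old solution is within $Lt$ of a new one. The *set* of solutions is therefore Lipschitz in the data, and one might expect a good prior to select from it in a Lipschitz way. Our main result is that this can fail for every prior and every other procedure.

Earlier work leaves the matter open. Li, Oprea, Wang, and Yang [11] prove Wasserstein stability for invertible models, and for the solution sets of linear models on all of $\mathbb R^n$. Michael [12] gives a continuous choice of measures on the contours of an open map, without a rate. Applying the boundary measures of Chazal, Cohen-Steiner, and Mérigot [6] to Lipschitz contours gives the rate $t^{1/2}$ in $W_1$. A Lipschitz family of nonconvex sets need not admit a continuous selection of points [1], but this does not rule out a selection of measures. If parameters may lie in an abstract metric tree, an obstruction follows from the non-embedding theorem of Naor and Schechtman [13]. That argument does not apply to Euclidean parameters.

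We prove three things. First, the two properties studied in [15] characterize the Bayesian procedure. For a convex output space, no procedure has a better Wasserstein modulus than the best Bayesian one. Second, we construct a prior with an almost everywhere (a.e.) positive density whose operator is weakly continuous at every TGD. Its modulus is explicit and does not depend on the number of parameters. Third, we prove lower bounds for all procedures. They match this modulus in $W_r$ for $r>1$, and match it up to an iterated logarithm in $W_1$.

## 2. Review of the SCP

We use the notation of [15] where possible. The model is a map $Q$ from $\Lambda\subset\mathbb R^n$ onto $\mathcal D\subset\mathbb R^m$. We write $QP$ for the pushforward of $P$, $\chi_A$ for an indicator, $B(a,s)$ for an open ball, and $d_H$ for the Hausdorff distance. Let $u$ be the uniform distribution on $\mathcal D$. Let $\mathscr P_{\Lambda,Q}$ be the set of probability measures $P$ on $\Lambda$ with $QP\ll u$.

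A *procedure* is any map $S$ that assigns to each probability measure $\nu\ll u$ a probability measure $S\nu$ on $\Lambda$ with $Q(S\nu)=\nu$. It need not be linear. An *Ansatz* is a measurable family of probability measures $\kappa_q$ concentrated on the contours $Q^{-1}(q)$. Its *SCP operator* is
$$S_\kappa\nu=\int_{\mathcal D}\kappa_q\,d\nu(q).$$
A prior $P_p$ supplies an Ansatz by disintegration [16]. If $QP_p=u$, its SCP operator is
$$S(\rho\,u)=(\rho\circ Q)\,P_p .\tag{2.1}$$

Let $W_r$ be the Wasserstein metric of order $r$ for the Euclidean distance. For $1\le r<\infty$, the modulus of a procedure is
$$\Omega_r(S;t)=\sup\{W_r(S\nu,S\nu'):\ W_\infty(\nu,\nu')\le t\}.$$
Our lower bounds measure the data in $W_\infty$ and our upper bounds measure them in $W_1$. Both therefore hold for every order in between. We often use the convexity inequality [17, Theorem 4.8]
$$W_r^r\Big(\int P_\xi\,d\pi(\xi),\int R_\xi\,d\pi(\xi)\Big)\le\int W_r^r(P_\xi,R_\xi)\,d\pi(\xi).\tag{2.2}$$

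The first two assumptions are in force throughout. We say explicitly when the other two are needed.

**Assumption 1.** $\Lambda$ is compact, equals the closure of its interior, and has a Lebesgue null boundary.

**Assumption 2.** $Q$ is continuous. On an open subset of $\Lambda$ of full measure, it is continuously differentiable with Jacobian of rank $m$.

**Assumption 3.** There is an open set $\mathcal D_0\subset\mathcal D$ of full measure with the following property. Each of its points lies in a ball $V\subset\mathcal D_0$ for which there are a metric space $Y$ and a bi-Lipschitz bijection $H\colon V\times Y\to Q^{-1}(V)$ with $Q(H(q,y))=q$.

**Assumption 4.** For some $L\ge1$ and $\alpha\in(0,1]$,
$$d_H\big(Q^{-1}(q),Q^{-1}(q')\big)\le L|q-q'|^\alpha,\qquad q,q'\in\mathcal D .$$

Assumption 3 replaces the boundary transversality condition [15, Assumption 6]. We impose regularity only for almost every $q$, because transversality fails wherever a component of $Q$ attains its maximum on a smooth boundary.

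Parusiński [14] proved that the projection to $\mathbb R^m$ of a compact subanalytic set is locally bi-Lipschitz trivial, in the sense of Assumption 3, outside a closed subanalytic null set. Applied to the graph of $Q$, this gives Assumption 3 for every Lipschitz subanalytic model. If such a model is an open map onto $\mathcal D$, the Łojasiewicz inequality also gives Assumption 4.

We call a model *well conditioned* if $Q$ is Lipschitz and Assumption 4 holds with $\alpha=1$. For these models it does not matter whether we perturb the data or the TGD. Indeed, suppose $QP=\nu$. Couple $\nu$ with $\nu'$, and move each parameter to a nearest point of its new contour. This gives a TGD $P'$ with $QP'=\nu'$ and $W_r(P,P')\le L\,W_r(\nu,\nu')$.

## 3. Total Variation Stability

Every operator (2.1) is non-expansive in TV [4, 15]. By the portmanteau theorem, it is also weakly continuous on $\mathscr P_{\Lambda,Q}$ if its Ansatz is continuous a.e. Our first result, proven in the appendix, is a converse.

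**Theorem 3.1 (Characterization).** *Suppose a procedure $S$ satisfies the following two conditions on $\mathscr P_{\Lambda,Q}$.*

1. *$d_{\rm TV}(S(QP),S(QR))\le d_{\rm TV}(P,R)$ for all $P,R$.*
2. *If $P_j\to P$ weakly, then $S(QP_j)\to S(QP)$ weakly.*

*Then $S$ is the SCP operator of the prior $P_p=Su$.*

Neither condition suffices alone. Take two different continuous Ansatz families $\kappa,\kappa'$. Applying $\kappa$ to $\min(\rho,1)$ and $\kappa'$ to $(\rho-1)_+$ gives a nonlinear procedure that satisfies the first condition. Mixing $S_\kappa\nu$ and $S_{\kappa'}\nu$, with a weight that varies continuously with the mean of $\nu$, gives one that satisfies the second.

Formula (2.1) is Jeffrey's rule, which has classical characterizations by sufficiency and by minimum distance [8]. Theorem 3.1 assumes neither a prior nor linearity. Its proof adapts the standard argument that weakly continuous superposition operators are affine [7].

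## 4. Wasserstein Stability

In TV, all priors are equally stable. In the Wasserstein metrics the prior matters, but nothing is gained by leaving the Bayesian class.

**Proposition 4.1 (Reduction to an Ansatz).** *Let $\mathcal D$ be convex and let $S$ be a procedure. There are probability measures $\kappa_q$ on the contours $Q^{-1}(q)$ such that, for all $r,q,q'$,*
$$W_r(\kappa_q,\kappa_{q'})\le\Omega_r(S;|q-q'|).\tag{4.1}$$
*If $\Omega_1(S;t)\to0$ as $t\to0$, they form an Ansatz with $\Omega_r(S_\kappa;t)\le\Omega_r(S;t)$ for all $r$ and $t$.*

*Proof.* Let $\nu_{q,j}$ be the law of $(1-1/j)q+U/j$, where $U\sim u$. Then $W_\infty(\nu_{q,j},\nu_{q',j})\le|q-q'|$. Let $\kappa_q$ be the weak limit of $S\nu_{q,j}$ along a fixed free ultrafilter. It exists because $\Lambda$ is compact. Continuity of $Q$ gives $Q\kappa_q=\delta_q$, and continuity of $W_r$ gives (4.1). If $\Omega_1(S;t)\to0$, then $\kappa$ is continuous, and (2.2) gives the last claim. ∎

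We next construct a stable prior. For $0\le t\le1$, put
$$\omega_{\alpha,r}(t)=\begin{cases}t^{\alpha},&\alpha r<1,\\ \big(t\log(e/t)\big)^{1/r},&\alpha r=1,\\ t^{1/r},&\alpha r>1,\end{cases}$$
and put $\omega_{\alpha,r}(t)=1$ for $t>1$.

**Theorem 4.2 (A Stable Prior).** *Suppose Assumptions 3 and 4 hold, in units for which $\Lambda$ and $\mathcal D$ have diameter at most $1$. There is a prior with an a.e. positive density, and a version $\kappa$ of its Ansatz, such that*
$$W_r(S_\kappa\nu,S_\kappa\nu')\le C\,L\,\omega_{\alpha,r}\big(W_1(\nu,\nu')\big)$$
*for every $r\in[1,\infty)$ and all probability measures $\nu,\nu'$ on $\mathcal D$. The constant $C$ depends only on $m$, $\alpha$, and $r$.*

For this prior, the limiting TGD needs none of the restrictions in [15].

**Corollary 4.3.** *If $P_j\in\mathscr P_{\Lambda,Q}$ converge weakly to any probability measure $P$, then their SCP solutions for this prior converge weakly to $S_\kappa(QP)$.*

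*Proof.* We have $W_1(QP_j,QP)\to0$, so Theorem 4.2 applies. ∎

For a well-conditioned model, Theorem 4.2 falls short of a Lipschitz bound for every $r$. Our main theorem shows that the loss is unavoidable.

**Theorem 4.4 (No Procedure Is Lipschitz).** *Let $m\ge2$ and $n\ge m+2$. There is a well-conditioned model satisfying Assumptions 1–4, with $Q$ linear and $\mathcal D=[0,1]^m$, and there are $c,t_0>0$, such that every procedure $S$ satisfies*
$$\Omega_1(S;t)\ge c\,t\,\frac{\log(1/t)}{\log\log(1/t)},\qquad \Omega_r(S;t)\ge c\,t^{1/r}\quad(r>1)$$
*for all $0<t<t_0$. If $m\ge3$, the same holds for a nonlinear well-conditioned model in which $\Lambda$ is a box and the singular values of the Jacobian lie a.e. between two positive constants.*

Thus, in these dimensions, the best modulus that can be guaranteed for well-conditioned models is $t(\log(1/t))^{1+o(1)}$ in $W_1$. In $W_r$, for $r>1$, it has exact order $t^{1/r}$.

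For general $\alpha$, the Hölder exponent $\min(\alpha,1/r)$ in Theorem 4.2 is optimal. Theorem 4.4 rules out exponents above $1/r$. The model $Q(\lambda)=(\lambda_1^{1/\alpha},\lambda_2,\dots,\lambda_m)$ on the unit cube rules out exponents above $\alpha$.

Among linear models with convex output space, four parameters and two outputs are the fewest possible. If $m=1$, Lipschitz contours admit a Lipschitz selection of points [9]. If $Q$ is linear and $n=m+1$, the contours lie on parallel lines, and their lowest points form a Lipschitz selection. Nonconvex contours are also necessary, since the Steiner point is a Lipschitz selection for convex sets [2].

## 5. Examples

The model in Theorem 4.4 is assembled from two examples. We identify $\mathbb R^2$ with $\mathbb C$. Each example assigns a finite set $F(q)\subset\mathbb C$ to each $q$ in a subset of the unit square. The set $\{q\}\times F(q)$ will be the contour over $q$ of the linear map $Q(q,z)=q$.

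### 5.1. Square Roots and Cube Roots

Let $G_*$ consist of the circles of radius $1/6$ about $\frac16+\frac{\mathrm i}2$ and $\frac56+\frac{\mathrm i}2$, together with the shortest segment joining them. For $|\zeta|=1$, set
$$F_*\big(\tfrac16+\tfrac{\mathrm i}2+\tfrac\zeta6\big)=\{z:z^2=\zeta\},\qquad F_*\big(\tfrac56+\tfrac{\mathrm i}2-\tfrac\zeta6\big)=\{z:z^3=\zeta\}.$$
On the segment, set $F_*=\{1,e^{\mathrm i\phi},e^{-\mathrm i\phi}\}$, where $\phi$ decreases linearly from $\pi$ to $2\pi/3$. Then $F_*$ is Lipschitz for $d_H$.

**Proposition 5.1.** *There are $c,t_0>0$ with the following property. Let $\kappa_q$ be probability measures on $\{q\}\times F_*(q)$, and let $t<t_0$. If $W_r(\kappa_q,\kappa_{q'})\le\varepsilon$ whenever $|q-q'|\le t$, then $\varepsilon^r\ge ct$.*

*Proof.* Follow a root continuously around a circle, or follow the point $1$ along the segment. The point being followed stays at distance at least $\sqrt3$ from the rest of $F_*(q)$. In a step of length at most $t$, any mass that it gains or loses must therefore travel a distance of at least $1$. Its mass changes by at most $\varepsilon^r$ per step, and hence by $O(\varepsilon^r/t)$ along a path of bounded length.

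A circuit of the left circle exchanges $1$ and $-1$. So the mass of $1$ at the left end of the segment is $\frac12+O(\varepsilon^r/t)$. A circuit of the right circle permutes the cube roots cyclically, so the mass of $1$ at the right end is $\frac13+O(\varepsilon^r/t)$. Following the segment gives $\frac16=O(\varepsilon^r/t)$. ∎

### 5.2. A Chain of Reflections

The first example forces mass to jump, which costs only a constant factor in $W_1$. To obtain a logarithm we must force jumps at many scales. Adding rescaled copies does not work, because their velocities add and the contours cease to be Lipschitz. We compose isometries instead.

Fix a large integer $k$, and put
$$b=k^3,\qquad \ell_j=b^{-3j},\qquad R_j=b\,\ell_j,\qquad h=b^{-3k-1}.$$
Let $A$ be the set of numbers $\sum_{l=1}^{3k+1}a_lb^{-l}$ with digits $a_l\in\{0,\dots,b-1\}$ such that $a_{3j+1}\ne b-1$ for $1\le j\le k$. Let $G_k=A+\mathrm iA$. For $q\in G_k$, let $c_j(q)\in G_k$ be the point obtained by keeping only the first $3j$ digits of each coordinate.

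Let $\Theta$ be the set of roots of unity of order dividing $b^2$. For $q\in G_k$ and $\theta=(\theta_1,\dots,\theta_k)\in\Theta^k$, define isometries of the plane by
$$T_j(w)=c_j(q)+R_j\theta_j+\theta_j^2\,\overline{w-c_j(q)} .$$
Set
$$z(q,\theta)=T_1\circ\dots\circ T_k(q),\qquad F_k(q)=\{z(q,\theta):\theta\in\Theta^k\}.$$

**Proposition 5.2.** *For all sufficiently large $k$, the map $F_k$ is $23$-Lipschitz for $d_H$, and its values lie in $\{|z|\le2\}$. If $\kappa_q$ are probability measures on $\{q\}\times F_k(q)$ with*
$$W_1(\kappa_q,\kappa_{q'})\le M|q-q'|\qquad(q,q'\in G_k),$$
*then $M\ge k/7$.*

The proof is in the appendix, and the mechanism is as follows. At scale $R_j$, each piece of the contour looks like a circle that moves rigidly with $q$. It actually consists of isolated points, which slide toward the rear of the circle as it moves. Mass must jump between these points to offset the drift. Each point moves at the same speed as $q$, so it can carry the next circle without any increase in speed. The jumps at the $k$ scales have additive costs.

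The velocity $\theta^2\,\overline{dq}$ is borrowed from the bicycle correspondence for plane curves [3].

## 6. Discussion

We have shown that no procedure is more stable than the Bayesian one, and we have determined the attainable Wasserstein stability up to one factor. We have not closed the gap of $\log\log(1/t)$ in $W_1$. It arises because the ratio between successive scales in section 5.2 grows with $k$. We also leave open nonlinear models with $n=m+1$, and models with two outputs on a box.

The prior in Theorem 4.2 is designed for stability, and its density may be rough. In practice a prior also expresses knowledge of the system. It would be useful to know how much stability is lost when the prior must stay close to a given one.

## Appendix A. Proofs for section 3

*Proof of Theorem 3.1.* Identify each data distribution with its density $\rho$ with respect to $u$. The measure $P^\rho=(\rho\circ Q)P_p$ is a TGD with data $\rho$, and $\|P^\rho-P^{\rho'}\|=\|\rho-\rho'\|_1$ in the variation norm. The first condition gives
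$$\|S\rho-S\rho'\|\le\|\rho-\rho'\|_1.\tag{A.1}$$

Suppose $\rho=\rho'$ on a Borel set $A$. Pushforward does not increase variation, so the part of $S\rho-S\rho'$ on $Q^{-1}(A^c)$ already has norm at least $\|\rho-\rho'\|_1$. By (A.1),
$$S\rho=S\rho'\quad\text{on }Q^{-1}(A).\tag{A.2}$$

Fix densities $\rho_0,\rho_1$ and $\tau\in(0,1)$. Let $g_1,g_2,\dots$ be dense in $L^1(u)$. By Lyapunov's convexity theorem, there are sets $A_j$ such that $\int_{A_j}g\,du=\tau\int g\,du$ for each $g\in\{\rho_0,\rho_1,g_1,\dots,g_j\}$. Hence $\int_{A_j}g\,du\to\tau\int g\,du$ for every $g\in L^1(u)$. If $P\in\mathscr P_{\Lambda,Q}$ and $f$ is bounded, then $Q(fP)$ has a density in $L^1(u)$. Therefore
$$(\chi_{A_j}\circ Q)\,P\to\tau P\quad\text{weakly.}\tag{A.3}$$

The functions $\sigma_j=\rho_1\chi_{A_j}+\rho_0\chi_{A_j^c}$ are probability densities. By (A.3), $P^{\sigma_j}\to P^{\tau\rho_1+(1-\tau)\rho_0}$ weakly. By (A.2) and (A.3),
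$$S\sigma_j=(\chi_{A_j}\circ Q)S\rho_1+(\chi_{A_j^c}\circ Q)S\rho_0\to\tau S\rho_1+(1-\tau)S\rho_0 .$$
The second condition now shows that $S$ is affine.

Write $u$ as the mixture of its conditional distributions on $A$ and $A^c$, apply $S$, and restrict to $Q^{-1}(A)$. This gives (2.1) for $\rho=\chi_A/u(A)$. Since $S$ is affine, (2.1) holds for simple densities. By (A.1), it holds for all densities. ∎

## Appendix B. Proofs for section 4

We begin with Theorem 4.2. Write $\omega=\omega_{\alpha,r}$, and let $C$ denote constants depending only on $m,\alpha,r$. The function $\omega^r$ is concave and nondecreasing, so $\omega(t)^r/t$ is nonincreasing. Also,
$$t\log(e/t)+t^{1/r}\le C\omega(t),\qquad 0<t\le1.$$

We first construct an Ansatz and then give it a density. The first step uses multiscale random rounding, an idea from [5, 10].

**Lemma B.1.** *Under the hypotheses of Theorem 4.2, there is an Ansatz $\kappa^0$ such that $W_r(\kappa^0_q,\kappa^0_{q'})\le CL\,\omega(|q-q'|)$ for every $r$.*

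*Proof.* For $j\ge1$, let $N_j$ be a maximal $2^{-j}$-separated subset of $\mathcal D$. Given $q$, draw independent points $a_j\in N_j$ with probabilities proportional to $(2^{1-j}-|q-a_j|)_+$. At most $C$ of these weights are nonzero, and their sum is at least $2^{-j}$. If $t=|q-q'|$, the laws of $a_j$ for $q$ and $q'$ are therefore within $C2^jt$ in TV.

Fix $x_0\in\Lambda$ and put $a_0=Q(x_0)$. Let $x_j$ be a point of $Q^{-1}(a_j)$ nearest to $x_{j-1}$, chosen as a fixed function of $a_1,\dots,a_j$. Since $|a_j-a_{j-1}|\le6\cdot2^{-j}$, Assumption 4 gives $|x_j-x_{j-1}|\le6L2^{-j\alpha}$. Thus $x_j$ converges to a point of $Q^{-1}(q)$. Let $\kappa_q^0$ be the law of the limit.

Couple the draws for $q$ and $q'$ maximally, and independently in $j$. They first differ at step $j$ with probability at most $\min(1,C2^jt)$. In that event, the limits are within $CL2^{-j\alpha}$ of each other. Hence
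$$W_r^r(\kappa^0_q,\kappa^0_{q'})\le CL^r\sum_{j\ge1}\min(1,2^jt)\,2^{-j\alpha r}\le CL^r\omega(t)^r .\qquad∎$$

*Proof of Theorem 4.2.* Call $s\in(0,1]$ *admissible* at $a\in\mathcal D_0$ if $B(a,4s)$ lies in a ball $V$ from Assumption 3 whose map $H$ has Lipschitz constant at most $\log(e/s)$. Smaller values are then admissible too. The supremum $\bar s(a)$ of the admissible values is locally bounded away from zero. Hence
$$s(a)=\inf_{a'\in\mathcal D_0}\Big(\tfrac12\bar s(a')+\tfrac1{10}|a-a'|\Big)$$
is positive, admissible at $a$, and $\frac1{10}$-Lipschitz on $\mathcal D_0$. Put $s=0$ off $\mathcal D_0$.

Choose a maximal set of points $a_i\in\mathcal D_0$ such that the balls $B(a_i,s_i/4)$ are disjoint, where $s_i=s(a_i)$. The balls $B(a_i,s_i)$ cover $\mathcal D_0$. On $B_i=B(a_i,4s_i)$ we have $s_i/2\le s\le2s_i$, so each point lies in at most $C$ of the $B_i$. Normalizing the functions $(2s_i-|q-a_i|)_+$ gives a partition of unity $\varphi_i$ on $\mathcal D_0$ with
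$$\sum_i|\varphi_i(q)-\varphi_i(q')|\le C\,\frac{|q-q'|}{s(q)}\qquad\text{if }|q-q'|<s(q).\tag{B.1}$$

Let $U_i=Q^{-1}(B_i)$. Draw $x$ from $\kappa^0_{a_i}$ and replace it by a uniform point of $\Lambda\cap B(x,\varepsilon)$. This set has positive volume by Assumption 1, and we take $\varepsilon\le s_i$ small enough that it always lies in $U_i$. Mix the resulting law with the uniform law on $U_i$, giving the latter weight $s_i$. We obtain a probability measure $\eta_i$ that is equivalent to Lebesgue measure on $U_i$ and satisfies $W_r(\eta_i,\kappa^0_{a_i})\le2s_i^{1/r}$.

Let $H_i$ be a map witnessing that $s_i$ is admissible. For $q\in B_i$, let $\eta_{i,q}$ be the image of $\eta_i$ under $H_i(q',y)\mapsto H_i(q,y)$. It is concentrated on $Q^{-1}(q)$, and
$$W_r(\eta_{i,q},\kappa^0_q)\le8s_i\log(e/s_i)+2s_i^{1/r}+CL\omega(4s_i)\le CL\,\omega(s(q)).\tag{B.2}$$
Define $\kappa_q=\sum_i\varphi_i(q)\eta_{i,q}$ on $\mathcal D_0$, and $\kappa_q=\kappa^0_q$ elsewhere. By (2.2) and (B.2), $W_r(\kappa_q,\kappa^0_q)\le CL\omega(s(q))$.

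We claim that
$$W_r(\kappa_q,\kappa_{q'})\le CL\,\omega(t),\qquad t=|q-q'|.\tag{B.3}$$
We may assume $s(q)\ge s(q')$. If $t\ge s(q)$, the claim follows from Lemma B.1 and the triangle inequality.

Suppose $t<s(q)$. Whenever $\varphi_i(q)+\varphi_i(q')>0$, both $q$ and $q'$ lie in $B_i$. Put $\eta=\sum_i\varphi_i(q')\eta_{i,q}$. Coupling the indices maximally and using (2.2), (B.1), and (B.2), we get
$$W_r^r(\kappa_q,\eta)\le C\frac{t}{s(q)}L^r\omega(s(q))^r\le CL^r\omega(t)^r .$$
For the same indices,
$$W_r(\eta_{i,q},\eta_{i,q'})\le t\log(e/s_i)\le Ct\log(e/t).$$
So $W_r(\eta,\kappa_{q'})\le C\omega(t)$, which proves (B.3).

The bound for $S_\kappa$ follows from (B.3). Apply (2.2) to a $W_1$-optimal coupling of $\nu$ and $\nu'$, and then apply Jensen's inequality to $\omega^r$.

It remains to show that the prior $P_p=S_\kappa u$, whose Ansatz is $\kappa$, is equivalent to Lebesgue measure. For $v\in\mathbb R^m$, define $\tau_v(H_i(q,y))=H_i(q+v,y)$ whenever $q,q+v\in B_i$. This is a bi-Lipschitz map between subsets of $\mathbb R^n$, so it and its inverse preserve null sets. For a Borel set $N$,
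$$\int\varphi_i(q)\,\eta_{i,q}(N)\,dq=\iint\varphi_i(Q(x)+v)\,\chi_N(\tau_vx)\,d\eta_i(x)\,dv .$$
If $N$ is null, the right side vanishes for each $i$, so $P_p(N)=0$.

Conversely, suppose $P_p(N)=0$. For each $i$ and a.e. $v$, the set
$$\{x\in N:\ \varphi_i(Q(x))>0,\ Q(x)-v\in B_i\}$$
is then null. Integrating over $v$ shows that $N\cap\{\varphi_i\circ Q>0\}$ is null. The sets $\{\varphi_i\circ Q>0\}$ cover $Q^{-1}(\mathcal D_0)$, which has full measure by Assumption 2. Hence $N$ is null. ∎

To turn the examples into a model, we extend their contours to the whole square.

**Lemma B.2.** *Let $E$ be a nonempty, compact, nowhere dense subset of $[0,1]^2$. Let $F$ be an $L_0$-Lipschitz map from $E$ to the nonempty compact subsets of $\mathbb R^2$. Put $d(q)=\operatorname{dist}(q,E)$ and $g(q,a)=2d(q)-|q-a|$, and define*
$$\tilde F(q)=\{z:\ \operatorname{dist}(z,F(a))\le3L_0\,g(q,a)\text{ for some }a\in E\}.$$
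*Then $\tilde F$ extends $F$ and is $9L_0$-Lipschitz. Its graph over $[0,1]^2$ is compact and equals the closure of its interior.*

*Proof.* If $q\in E$, only $a=q$ contributes, so $\tilde F(q)=F(q)$. The graph is compact because $E$ is compact and $F$ is continuous.

Let $z\in\tilde F(q)$ be witnessed by $a$. Write $g=g(q,a)$ and $g'=g(q',a)$, so that $|g-g'|\le3|q-q'|$. If $g'\ge0$, then $\operatorname{dist}(z,\tilde F(q'))\le3L_0|g-g'|$.

If $g'<0$, let $a'\in E$ be nearest to $q'$. Then $g(q',a')=d(q')$ and $|a-a'|\le3d(q')-g'$. Hence
$$\operatorname{dist}(z,F(a'))\le3L_0g+L_0(3d(q')-g')\le3L_0\,g(q',a')+3L_0(g-g').$$
In both cases, $\operatorname{dist}(z,\tilde F(q'))\le9L_0|q-q'|$.

Now let $q\in(0,1)^2\setminus E$, and let $a'\in E$ be nearest to $q$. If $g(q,a)=0$, then $F(a)$ lies within $3L_0d(q)$ of $F(a')$. So $\tilde F(q)$ is a union of closed disks whose radii are positive and vary continuously with $q$. Their interiors lie in the interior of the graph. Such $q$ are dense and $\tilde F$ is continuous, which proves the last claim. ∎

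*Proof of Theorem 4.4.* We first take $(n,m)=(4,2)$. Let Proposition 5.2 hold for $k\ge k_0\ge1$. Consider the squares
$$C_k=2^{-k}\big([\tfrac34,\tfrac78]\times[\tfrac14,\tfrac38]\big).$$
Place a copy of $(G_*,F_*)$ in $C_0$, and a copy of $(G_k,F_k)$ in $C_k$ for each $k\ge k_0$. In the copy in $C_k$, we scale both $q$ and $z$ by $2^{-k-3}$ and translate only $q$.

Let $E$ be the union of these copies with the two sides and the diagonal of $[0,1]^2$ that meet at the origin. Put $F=\{0\}$ on the three segments. Over $C_k$ we have $|z|\le2^{-k-2}$, and $C_k$ is at distance at least $2^{-k-2}$ from the rest of $E$. So $F$ is Lipschitz on $E$. Let $\Lambda$ be the graph of $\tilde F$ from Lemma B.2, and let $Q(q,z)=q$. This model is well conditioned.

The three segments ensure that $d(q)\le|q|\sin(\pi/8)\le0.4|q|$. So only points $a$ with $|a|\ge0.2|q|$ contribute to $\tilde F(q)$. Consequently, $\Lambda\cap\{|q|\ge\varepsilon\}$ is semialgebraic for every $\varepsilon>0$. Hence $\partial\Lambda$ is null, and Assumption 3 holds by [14].

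Given a procedure $S$, take $\kappa$ from Proposition 4.1. Applying Proposition 5.1 in $C_0$ gives $\Omega_r(S;t)\ge ct^{1/r}$ for small $t$.

For $r=1$, let $k$ be the largest integer with $2^{-k-3}k^{-9k-3}\ge t$. For small $t$, we have $k\ge k_0$ and $k\ge c\log(1/t)/\log\log(1/t)$. Distinct points $q,q'\in E\cap C_k$ are at least $t$ apart. Subdividing the segment between them and using (4.1) gives
$$W_1(\kappa_q,\kappa_{q'})\le\Big\lceil\frac{|q-q'|}{t}\Big\rceil\Omega_1(S;t)\le\frac{2\,\Omega_1(S;t)}{t}\,|q-q'| .$$
Proposition 5.2 is unchanged by the scaling, so $\Omega_1(S;t)\ge kt/14$.

We next construct a box model with $(n,m)=(5,3)$. Let $K$ be a closed square containing every $\tilde F(q)$. Put $\beta=2\operatorname{diam}K$ and $f(q,z)=\operatorname{dist}(z,\tilde F(q))/\beta$, so that $0\le f\le\frac12$ for $z\in K$. On $[0,1]^2\times K\times[0,1]$, define
$$Q'(q,z,w)=\big(q,\ f(q,z)+(1-f(q,z))\,w\big).$$
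This map is Lipschitz, has range $[0,1]^3$, and is semialgebraic on each region $|q|\ge\varepsilon$. The block of its Jacobian in the variables $(q,w)$ is triangular, with bounded entries and diagonal $(1,1,1-f)$. This gives Assumptions 1–3 and the bounds on the singular values.

The contour of $Q'$ over $(q,y)$ is the graph of $w=(y-f)/(1-f)$ over the set
$$Z(q,y)=\{z\in K:\operatorname{dist}(z,\tilde F(q))\le\beta y\}.$$
Move a point of $Z(q,y)$ straight toward a nearest point of $\tilde F(q')$. It stays in $K$, and it reaches $Z(q',y')$ after a distance of at most $9L_0|q-q'|+\beta|y-y'|$. Since $w$ is Lipschitz in $(q,y,z)$, the model is well conditioned. Its contour over $(q,0)$ is $\{q\}\times\tilde F(q)\times\{0\}$. The preceding lower bounds therefore apply to the measures $\kappa_{(q,0)}$.

For larger $n$ and $m$, multiply either parameter space by a cube, and append the required number of its coordinates to the output. Restrict $\kappa$ to the slice where the new outputs vanish, and project away the new coordinates. This preserves (4.1), so the same bounds hold. ∎

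## Appendix C. Proofs for section 5

We use the notation of section 5.2 and take $k$ large. A *$j$-cell* is a level set of $c_j$ in $G_k$. Thus $G_k$ is the only $0$-cell. For $1\le j\le k$, the excluded digits ensure that different $j$-cells are at least $\ell_j/b$ apart.

Put $v_j=q-c_j(q)$, so that $|v_j|\le\sqrt2\,\ell_j$. Put $w_j=T_j\circ\dots\circ T_k(q)$ and $w_{k+1}=q$. Since $T_j$ is an isometry, $|w_j-T_j(q)|=|w_{j+1}-q|$. Downward induction on $j$ gives $|w_j-q|\le2R_j$ and
$$w_j-q=R_j\theta_j+\theta_j^2\bar v_j-v_j+e_j,\qquad|e_j|\le2R_{j+1}=2\ell_j/b^2.\tag{C.1}$$
In particular, $|z(q,\theta)|=|w_1|\le2$.

**Lemma C.1.** *$F_k$ is $23$-Lipschitz.*

*Proof.* Fix $q$ and $j$. For $|\zeta|=1$, let
$$\gamma(\zeta)=R_j\zeta+\zeta^2\bar v_j-v_j=\zeta\big(R_j-2\mathrm i\operatorname{Im}(\bar\zeta v_j)\big).$$
This curve winds once around the origin, so it takes every argument. Its modulus lies between $R_j$ and $(R_j^2+8\ell_j^2)^{1/2}\le R_j+4\ell_j/b$. Its speed is at most $2R_j$, and every $\zeta$ is within an angle $\pi/b^2$ of $\Theta$.

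Let $F^{(j)}(q)$ be the set of values of $w_j$ as $\theta$ varies. By (C.1), the Hausdorff distance from $F^{(j)}(q)$ to the circle of radius $R_j$ about $q$ is at most
$$(4+2\pi+2/b)\,\ell_j/b\le11\ell_j/b .$$

Suppose $q,q'$ lie in the same $(j-1)$-cell and in different $j$-cells. Then
$$d_H\big(F^{(j)}(q),F^{(j)}(q')\big)\le|q-q'|+22\ell_j/b\le23|q-q'| .$$
The sets $F_k(q)$ and $F_k(q')$ are the unions of the images of these two sets under the same isometries $T_1\circ\dots\circ T_{j-1}$. So they satisfy the same bound. Finally, if $q,q'$ lie in the same $k$-cell, then $|z(q,\theta)-z(q',\theta)|=|q-q'|$ for every $\theta$. ∎

The next lemma shows that the labels $\theta_j$ can be read from a point of the contour, with one Lipschitz bound for all scales together.

**Lemma C.2.** *Let $q,q'$ lie in the same $j$-cell, where $0\le j\le k$. Let $\theta,\theta'\in\Theta^k$, and use primes for quantities defined from $(q',\theta')$. Put $\Delta=|q-q'|+|z-z'|$. Then*
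$$\sum_{l\le j}R_l|\theta_l-\theta_l'|\le3\Delta,\qquad\big|(w_{j+1}-q)-(w_{j+1}'-q')\big|\le\Delta .$$

*Proof.* If the first $j$ labels agree, then $|w_{j+1}-w'_{j+1}|=|z-z'|$, and both claims follow.

Otherwise, let $l\le j$ be the first index at which the labels differ. Put $\delta=|\theta_l-\theta_l'|$, so that $\delta\ge4/b^2$. By (C.1),
$$|z-z'|=|w_l-w_l'|\ge R_l\delta-2\sqrt2\,\ell_l\delta-|q-q'|-4\ell_l/b^2 .$$
Hence
$$\Delta\ge(R_l-4\ell_l)\,\delta\ge\tfrac12R_l\delta\ge2bR_{l+1}.$$
The sum in the first claim is at most $R_l\delta+4R_{l+1}\le3\Delta$. The difference in the second is at most $4R_{j+1}\le\Delta$. ∎

We also need a discrete divergence theorem. Let $A^\circ$ be the set of points of $A$ whose last digit is at most $b-3$. Let $G^\circ=A^\circ+\mathrm iA^\circ$. If $q\in G^\circ$, then $q+h$ and $q+\mathrm ih$ lie in the same $k$-cell as $q$. For a complex-valued function $f$, define
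$$\operatorname{div}f(q)=\operatorname{Re}\frac{f(q+h)-f(q)}h+\operatorname{Im}\frac{f(q+\mathrm ih)-f(q)}h,\qquad q\in G^\circ .$$

**Lemma C.3.** *Let $f$ be defined on a $j$-cell. The average of $\operatorname{div}f$ over the points of $G^\circ$ in that cell has absolute value at most*
$$8\max|f|/\ell_j+8k\operatorname{Lip}(f)/b .$$

*Proof.* List the points of one row of the cell in increasing order. The steps of length $h$ are exactly those that start in $A^\circ$. Counting digits, their total length is at least $(1-(k+1)/b)\,\ell_j\ge\ell_j/2$. The other steps therefore have total length at most $2k\ell_j/b$.

By telescoping, the sum of the increments of $f$ over the steps of length $h$ has modulus at most
$$2\max|f|+2k\ell_j\operatorname{Lip}(f)/b .$$
Divide by the total length of these steps, and average over the rows that meet $G^\circ$. Adding the same estimate for the columns proves the lemma. ∎

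*Proof of Proposition 5.2.* By Lemma C.1, only the bound on $M$ remains. We may assume $M\le k$. All implied constants below are absolute.

Lemma C.2 with $j=k$ and $q=q'$ shows that $\theta\mapsto z(q,\theta)$ is injective. So $\kappa_q$ defines a law for $\theta$, whose expectation we denote by $\mathbb E_q$. For $1\le j\le k$, put
$$\Phi_j(q)=R_j\,\mathbb E_q[\theta_j],\qquad\Psi_j(q)=\mathbb E_q[w_j-q],\qquad \Xi_j(q)=\mathbb E_q[\theta_j^2].$$
Let $\Phi=\Phi_1+\dots+\Phi_k$.

Under an optimal coupling of $\kappa_q$ and $\kappa_{q'}$, the mean of $\Delta$ is at most $2M|q-q'|$. Lemma C.2 then gives the following Lipschitz bounds.

| Function | Domain | Lipschitz bound |
|---|---|---|
| $\Psi_j$ | each $(j-1)$-cell | $2M$ |
| $\Phi_j$ | each $j$-cell | $6M$ |
| $\Xi_j$ | each $j$-cell | $12M/R_j$ |
| $\Phi$ | each $k$-cell | $6M$ |

Write $\langle\,\cdot\,\rangle$ for the average over $G^\circ$. We have $|\Psi_j|\le2R_j=2\ell_{j-1}/b^2$. Apply Lemma C.3 on each $(j-1)$-cell. Since $M\le k$ and $b=k^3$,
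$$\langle\operatorname{div}\Psi_j\rangle=O(1/k).\tag{C.2}$$

On a $j$-cell with corner $c=c_j(q)$, define the affine function $g_j(q)=\Xi_j(c)\bar v_j-v_j$. Its divergence does not depend on the measures:
$$\operatorname{div}g_j=\big(\operatorname{Re}\Xi_j(c)-1\big)+\big(-\operatorname{Re}\Xi_j(c)-1\big)=-2 .\tag{C.3}$$

Let $f_j=\Psi_j-\Phi_j-g_j$. Taking expectations in (C.1) gives
$$f_j(q)=\big(\Xi_j(q)-\Xi_j(c)\big)\bar v_j+\mathbb E_q[e_j].$$
On each $j$-cell, we therefore have
$$|f_j|\le24M\ell_j/b+2\ell_j/b^2,\qquad\operatorname{Lip}(f_j)\le8M+2 .$$
Lemma C.3 gives $\langle\operatorname{div}f_j\rangle=O(1/k)$. Together with (C.2) and (C.3), this yields
$$\langle\operatorname{div}\Phi_j\rangle=2+O(1/k).$$

Summing over $j$ gives $\langle\operatorname{div}\Phi\rangle=2k+O(1)$. But $\Phi$ is $6M$-Lipschitz on each $k$-cell, so $|\operatorname{div}\Phi|\le12M$. Hence $M\ge k/7$ for large $k$. ∎
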